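# On greedy algorithms, nearly submodular functions, and binary trees in partially ordered sets

Claude

*Autonomous unpublished manuscript*

Dietrich and Hoffman gave a greedy algorithm for certain linear programs with submodular costs on a lattice or pseudolattice. We ask how much it can lose, per unit weight of a competing feasible solution, when each submodular inequality may fail by ε. On the lattice of ideals of any finite partially ordered set P, the worst loss lies between (τ − 1)ε/2 and 256τ²ε, where τ is the greatest depth of a certain kind of binary tree in P. When P is a forest, the upper bound improves to (11τ + 6)ε. For the k-dimensional transportation problem, the supremum of the loss over all array sizes is exactly (k − 1)ε.

## 1. Introduction

The algorithm of Dietrich and Hoffman [1] includes the northwest corner rule for Monge arrays [2, 3], the polymatroid algorithm [4], and their extensions to sublattices [5] and forests [6]. It never reads the costs, so it returns a feasible solution whether or not they are submodular. Exact optimality requires submodularity, as [1] observes. One might still hope that violations of at most ε would cost only a fixed multiple of ε per unit of weight.

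We construct an example that defeats this hope. For the k-dimensional transportation problem it determines the best possible multiple, which is k − 1. The example is built on a binary tree, and it can be copied into any partially ordered set containing such a tree. Our main theorem is a converse: on a lattice of ideals, a large loss forces a deep tree. Thus one combinatorial parameter determines the worst loss on every lattice covered by [1], up to a square and constant factors. For forests, and hence for products of chains, no square is needed. For pseudolattices in general we prove only a bound in terms of breadth, though it is the best bound of that form.

The closest earlier work we know concerns functions on all subsets of an n-element set. Ajayi, Lee, and Schaefer [7] bound the gap between the Lovász extension and the convex closure of an increasing function, which is the loss considered here, by n times its largest marginal violation. Chierichetti, Dasgupta, and Kumar [8] show that the distance to a submodular function is O(n²ε) and can be Ω(√n ε). Neither paper considers how the error depends on an underlying order.

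## 2. Definitions; exchanges

All sets are finite, and logarithms have base 2. In a *pseudolattice* L, each pair a, b has a designated upper bound a ∨ b and a designated lower bound a ∧ b. When a and b are comparable, these are the larger and the smaller of the two. Let f: L → 2^U, and let f(a, u) be 1 if u ∈ f(a) and 0 otherwise. As in [1], we assume

$$f(a\vee b,u)+f(a\wedge b,u)=f(a,u)+f(b,u),\tag{1a}$$

$$f(a)\supseteq f(b)\ \text{ implies }\ a\ge b,\tag{1b}$$

$$a<b<c\ \text{ implies }\ f(a)\cap f(c)\subseteq f(b).\tag{1c}$$

Let r be a real function on L, with r(a) = 0 if f(a) = ∅. The problem is

$$\text{minimize } (x,r)=\sum_a x(a)r(a),\quad\text{where } x\ge0,\ \ \sum_a x(a)f(a,u)=d(u)\ \text{ for all }u.\tag{2}$$

The greedy algorithm gives the greatest element of L as much weight as d allows, discards the elements that use an exhausted u, and repeats. Theorems 1 and 4 of [1] state that, if (2) is feasible and r is submodular, the output g is optimal. Since g does not depend on r, it is feasible whenever (2) is. Its support is a chain.

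Call r *ε-submodular* if, for all a and b,

$$r(a\vee b)+r(a\wedge b)\le r(a)+r(b)+\varepsilon.\tag{3}$$

A *weighting* is a vector x ≥ 0 on L, and |x| is the sum of its coordinates. Let κ be the least nonnegative number such that

$$(g,r)\le (x,r)+\kappa\,\varepsilon\,|x|\tag{4}$$

for all ε > 0, all ε-submodular r, all d, and all feasible x. In a transportation problem, |x| is the total amount shipped.

We need two facts about the model. The second is due to Faigle and Peis [9].

**Lemma 1**

*Two feasible solutions of (2), each supported on a chain, agree at every a with f(a) ≠ ∅. Also, a ∨ b is the least upper bound of a and b.*

*Proof*

Ignore any element with f(a) = ∅, and subtract from both solutions their coordinatewise minimum. What remains is two solutions for a common right side d, with disjoint supports. If either is nonzero, both are. Let a ≠ a′ be the greatest elements of their supports, named so that a < a ∨ a′. By (1b), some u is in f(a ∨ a′) but not in f(a). Then u ∈ f(a′) by (1a), so d(u) > 0. But by (1c) no b ≤ a has u ∈ f(b), so d(u) = 0, a contradiction.

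Next let c ≥ a, b and e = (a ∨ b) ∨ c. If e > c, take u in f(e) but not in f(c). By (1a), u is in f(a) or f(b), contrary to (1c). Hence a ∨ b ≤ c. □

An *exchange of size δ* takes weight δ from each of a and b and adds δ to each of a ∨ b and a ∧ b, keeping the weights nonnegative. This is the step used in [1]. It preserves d and |x|, and it raises (x, r) by at most εδ. The *cost* of a finite sequence of exchanges is the sum of their sizes.

Say that L is *K-sortable* if every rational weighting x can be brought onto a chain by exchanges of rational size, at cost at most K|x|. Then

$$L\text{ is }K\text{-sortable}\quad\text{implies}\quad\kappa\le K.\tag{5}$$

For rational x, inequality (4) with K in place of κ follows from Lemma 1. For general x, take rational approximations and pass to a subsequence whose sorted versions lie on one chain and converge. Lemma 1 applies to the limit.

Now suppose that L is a lattice. By (1a) and (1b), the equations a ∨ b = a ∨ c and a ∧ b = a ∧ c force b = c. So L is distributive, and is the lattice L(P) of ideals of a partially ordered set P [10]. Every L(P) occurs, with f(I) = I.

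The *marginal* of p ∈ P under x is the total weight of the ideals containing p. Exactly one weighting x\* on a chain of ideals has the same total and marginals as x; it is carried by the level sets of the marginals. A modular function on L(P) is an affine function of the incidence vector, so x\* is feasible whenever x is. By Lemma 1, (x\*, r) = (g, r). Therefore κ depends only on P:

$$\kappa(P)=\sup\{(x^*,r)-(x,r):\ |x|=1,\ r\text{ is 1-submodular}\}.\tag{6}$$

No normalization of r is needed in (6), since adding a constant changes nothing.

## 3. Products of chains

The *breadth* of L is the least w such that the join of any nonempty subset is the join of at most w of its members. A product of k chains has breadth at most k.

**Theorem 1**

*A pseudolattice of breadth w satisfying (1) is (w − 1)-sortable, so κ ≤ w − 1. If k, N ≥ 2 are integers and L is a product of k chains, each with at least N^(k−1) elements, then*

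$$\kappa\ge (k-1)(1-1/N).$$

*Proof*

Scale a rational x so that it becomes a multiset, and let a be the join of its members. Choose as few members as possible with join a. At most w − 1 unit exchanges among them produce a copy of a, which we put aside. Every remaining member is at most a. Repeating this produces a chain, and proves the first statement.

For the example, let h = k − 1. Order the words of each length over {0, …, N − 1} lexicographically, and write v|j for the first j letters of v. Consider tuples z = (z₀, z₁, …, z_h), where z₀ has length h and z_j has length j for j ≥ 1. They form a product of k chains, which we regard as a sublattice of L. Let D consist of the tuples with

$$z_j|(j-1)=z_0|(j-1),\qquad j=1,\dots,h.$$

Truncation commutes with maximum and minimum, so D is a sublattice. On D define

$$r=\sum_{j=1}^h r_j,\qquad r_j(z)=\begin{cases}1&\text{if } z_j\le z_0|j,\\ 0&\text{otherwise.}\end{cases}\tag{7}$$

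We claim that r is 1-submodular. Take z, z′ ∈ D with z₀ ≤ z′₀, and put

$$\Delta_j=r_j(z\vee z')+r_j(z\wedge z')-r_j(z)-r_j(z').$$

If z₀|j = z′₀|j, all four terms use the same threshold, and Δ_j = 0. If z₀|(j − 1) < z′₀|(j − 1), then z_j < z′_j. In coordinates 0 and j the join then agrees with z′ and the meet with z, so again Δ_j = 0.

The only index not yet covered is the position of the first letter in which z₀ and z′₀ differ. For that index Δ_j ≤ 1, because r_j(z) = r_j(z′) = 0 forces r_j to vanish at the join and the meet. This proves the claim. (Charging a pair to the node at which two words part is also the accounting in Wilber's bound for search trees [11].)

For each word a of length h, let y put weight N^(−h) on the tuple with z₀ = a and z_j = a|j. Let x put the same weight on the tuple obtained by adding 1 modulo N to the last letter of each z_j, j ≥ 1. Then y is supported on a chain, and every coordinate is uniformly distributed under both x and y. Thus x and y have the same marginals. On the support of y, every r_j is 1. On the support of x, r_j is 1 only when the jth letter of a is N − 1. Hence

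$$(y,r)-(x,r)=h(1-1/N).\tag{8}$$

The following lemma carries the example from D to L and completes the proof. □

The lemma uses a familiar device for extending a function from a ring of sets; compare [12].

**Lemma 2**

*Let Q ⊆ P have the induced order, let D be a sublattice of L(Q), and let r be 1-submodular on D. Let x and y be weightings on D with total 1 and equal marginals, with y supported on a chain. Then κ(P) ≥ (y, r) − (x, r).*

*Proof*

Adjoin ∅ and Q to D if necessary, with arbitrary values of r. For I ⊆ Q, let c(I) be the least member of D containing I. Then

$$c(I\cup J)=c(I)\cup c(J),\qquad c(I\cap J)\subseteq c(I)\cap c(J).$$

With K = max r − min r, put r′(I) = r(c(I)) + K(|c(I)| − |I|). This extends r. It satisfies (3) with ε = 1: if the inclusion above is an equality the terms in K cancel, and if it is strict they contribute at most −K, which pays for the change in r.

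So I ↦ r′(I ∩ Q) is 1-submodular on L(P). Lift x to L(P) by replacing each set with the ideal it generates. The chain weighting belonging to this lift has trace y on Q, since a weighting on a chain is determined by its total and marginals. Now apply (6). □

## 4. Binary trees

A *tree of depth* 1 in P is a single element. A *tree of depth* t + 1 consists of a root and two disjoint trees of depth t, called left and right, such that

- the root is incomparable with every element of both;
- no element of the right tree is below an element of the left tree.

Let τ(P) be the greatest depth of a tree in P, with τ(∅) = 0. Reversing the order of P does not change τ.

Two examples will be useful. An antichain with 2^t − 1 elements is a tree of depth t, so

$$\text{every antichain of }P\text{ has fewer than }2^{\tau(P)+1}\text{ elements.}\tag{9}$$

Also,

$$t\text{ mutually incomparable chains of }2^{t-1}\text{ elements contain a tree of depth }t.\tag{10}$$

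For (10), take the jth level of the tree from the jth chain, increasing from left to right.

**Theorem 2**

*For every P, κ(P) ≥ (τ(P) − 1)/2.*

*Proof*

Let Q be a tree of depth h + 1, with h ≥ 1. Name its elements by the binary words of length at most h, with 0 for left and 1 for right. Take D from Section 3 with N = 2. Define Φ(z) ⊆ Q to consist of the words v of length h with v < z₀ and, for 1 ≤ j ≤ h, the words v of length j − 1 with v1 ≤ z_j. These comparisons are lexicographic.

Each membership is a threshold condition on one coordinate. So Φ preserves joins and meets, and it takes x and y to weightings with equal marginals. It is one-to-one, because the words of length h in Φ(z) determine z₀, and the membership of z₀|(j − 1) then determines the last letter of z_j.

It remains to check that Φ(z) is an ideal of Q. Suppose v ∈ Φ(z), and u ∈ Q is below v in P. By the definition of a tree, neither word is a prefix of the other, and u|i < v|i at the first position i where they differ. Membership of v gives v|i ≤ z₀|i. Hence u|i < z₀|i, which puts u in Φ(z).

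Lemma 2 and (8) now give κ(P) ≥ h/2. □

## 5. Lattices without deep trees

**Theorem 3**

*For every P, the lattice L(P) is 256τ(P)²-sortable. Hence*

$$\frac{\tau(P)-1}{2}\le\kappa(P)\le256\,\tau(P)^2.$$

We begin with some ways of sorting part of P. Fix a rational x, and list P in a linear extension along which the marginals do not increase. The words *before*, *after*, and *initial segment* refer to this list. Exchanges do not change the marginals.

Say that x is *sorted on* Q ⊆ P if the traces I ∩ Q of the ideals in its support form a chain. Those traces are then initial segments of Q, for a trace containing q and omitting p makes the marginal of q exceed that of p. Once x is sorted on Q, it stays so under all exchanges. Any exchange of traces can be realized by exchanges of ideals at the same cost.

The procedure of Theorem 1 gives two further facts.

**(A)** *If x is sorted on each of Q₁, …, Q_j, it can be sorted on their union at cost at most (j − 1)|x|.*

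To form the union of a family of traces, it is enough to take, for each i, a member whose trace on Q_i is largest.

**(B)** *Let s ≥ 1. Suppose every initial segment of Q has at most s maximal elements, or every final segment has at most s minimal elements. Then x can be sorted on Q at cost at most (s − 1)|x|.*

The sets put aside by the procedure belong to the final chain, so they are initial segments. In the first case each is the union of at most s of the available traces, one for each maximal element. The second case is dual.

We also need to sort small sets cheaply. The recursion below is that of the butterfly tournament of Leighton and Plaxton [13] and of Arıkan's polarization of the erasure channel [14]. The square-root estimate comes from the study of polar codes [15].

**Lemma 3**

*If R has n ≥ 1 elements, then L(R) is (5 log n + 1)-sortable.*

*Proof*

Let |x| = 1. For independent I and J with distribution x, let x⁺ and x⁻ be the distributions of I ∪ J and I ∩ J. Making an exchange of size x(I)x(J) at every unordered pair of distinct ideals turns x into (x⁺ + x⁻)/2, at cost at most 1/2. Repeat this separately in each part, for t = ⌈10 log n⌉ rounds in all. At cost at most t/2, we obtain the average of 2^t distributions.

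One round replaces a marginal q with 2q − q² or with q². For H(q) = √(q(1 − q)), the Cauchy–Schwarz inequality gives

$$H(q^2)+H(2q-q^2)=H(q)\left[\sqrt{q(1+q)}+\sqrt{(1-q)(2-q)}\right]\le\sqrt3\,H(q).$$

Thus, for each element, the average of H over its 2^t final marginals is at most (√3/2)^t/2 ≤ 1/(2n²).

For each final distribution, form the set of elements whose marginal exceeds 1/2. Both maps of q are increasing, so these are level sets of the original marginals and form a chain. Since min(q, 1 − q) ≤ H(q), the total weight off this chain is at most 1/(2n).

Scale to a multiset, and insert the stray members one at a time. If a stray I is incomparable with some member of the chain, exchange it with the largest such member J. Every larger member contains I ∪ J, so we still have a chain, and the stray shrinks to I ∩ J. Each stray needs at most n exchanges. Before scaling, the whole cost is therefore at most t/2 + 1/2 ≤ 5 log n + 1. □

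*Proof of Theorem 3*

We use induction on τ = τ(P), the case τ = 0 being trivial. Let |x| = 1.

From the front of the list, repeatedly remove the shortest segment that contains a tree of depth τ. Call these segments *windows*. A remainder with no such tree may be left. For each window, *mark* the two initial segments of P that end just before and just after its last element. Our aim is to make every ideal in the support comparable with every marked segment.

Group the list into consecutive *blocks* B₁, …, B_s. Each block but the last consists of 2^(τ+2) windows. The last consists of fewer windows and the remainder, and may be empty. Blocks with other indices are understood to be empty.

*Step 1.* We show that, for i < s, the block B_i has subsets Z_i and Z′_i, each with at most τ elements, such that

$$\begin{gathered}\text{every element after }B_i\text{ is above a member of }Z_i,\\ \text{every element before }B_i\text{ is below a member of }Z'_i.\end{gathered}\tag{11}$$

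Join the windows of B_i in consecutive pairs to form 2^(τ+1) segments S₁, S₂, …. An element outside S_j is comparable with some element of S_j. Otherwise it would be the root of a tree of depth τ + 1, with one subtree in each window of S_j.

Number the nodes of an abstract complete binary tree of depth τ + 1 in preorder: root, left subtree, right subtree. Try to assign to node j, in turn, an element of S_j that is above none of the elements assigned to its ancestors. It comes after those elements in the list, so it is incomparable with them. Also, each left subtree comes before the corresponding right subtree. Success would therefore produce a tree of depth τ + 1 in P.

So the attempt fails at some node j. Let Z_i consist of the elements assigned to its ancestors, of which there are at most τ. Every element of S_j is above a member of Z_i, and every element after B_i is above an element of S_j. This gives the first half of (11). The second half is dual.

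*Step 2.* Let Q be the union of the Z_i, and Q′ the union of the Z′_i. By (11), a final segment of Q that begins in Z_i has no minimal elements after B_(i+1). So it has at most 2τ minimal elements. Dually, an initial segment of Q′ has at most 2τ maximal elements. Using (B) twice and then (A), we sort x on Q ∪ Q′ at cost at most 4τ.

From now on, every ideal I in the support has the following property:

$$\text{if }I\text{ omits an element of }B_i\text{ and contains an element of }B_j,\text{ then }j\le i+2.\tag{12}$$

For if j ≥ i + 3, then by (11) I omits a member of Z′_(i+1) and contains a member of Z_(j−1), which comes later. Its trace on Q ∪ Q′ would not be an initial segment.

*Step 3.* By (9) and Dilworth's theorem [16], P can be partitioned into fewer than 2^(τ+1) chains. For each marked segment F belonging to a window of B_j, and for each chain, take the greatest element of the chain in F and its least element outside F, when these exist. Let R_j consist of the elements so taken that lie in B_(j−2) ∪ ⋯ ∪ B_(j+2). There are at most 2^(τ+3) such segments F, so

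$$|R_j|\le 2\cdot2^{\tau+1}\cdot2^{\tau+3}=2^{2\tau+5}.$$

Say that I *splits* R_j if its trace is neither ∅ nor R_j, and let μ_j be the weight of the ideals that split R_j. If the first element omitted by I lies in B_i, then by (12) I can split R_j only for i − 2 ≤ j ≤ i + 4. Hence Σμ_j ≤ 7. No exchange increases μ_j, since an exchange alters the traces on R_j only when both ideals split it.

For each j in turn, apply Lemma 3 to the traces of just those ideals that split R_j. This sorts x on every R_j, at total cost at most

$$7\,[\,5(2\tau+5)+1\,]=70\tau+182.$$

Now every I in the support is comparable with every marked F. Suppose instead that I omits some p ∈ F and contains some q ∉ F, where F belongs to a window of B_j. Since I is an ideal, we may take p greatest in F on its chain, and q least outside F on its chain. The block of p has index at most j, and that of q has index at least j. By (12), both indices are within 2 of j. So p, q ∈ R_j, and the trace of I on R_j is not an initial segment, a contradiction.

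*Step 4.* Add ∅ and P to the marked segments. Each ideal in the support lies between two consecutive ones, F ⊂ F′, and we divide x accordingly. The ideals between F and F′ form a copy of L(F′ − F). The set F′ − F either is a single element, in which case there is nothing to do, or contains no tree of depth τ.

By induction, all the parts can be sorted at total cost at most 256(τ − 1)². The resulting chains together form one chain. The cost of all the steps is at most

$$256(\tau-1)^2+74\tau+182\le256\tau^2.\qquad\square$$

Observe that neither the number of elements of P nor the length of its chains enters the bound.

## 6. Forests

Call P a *forest* if each element is covered by at most one other. This is the setting of [6]. It includes disjoint unions of chains, whose lattices of ideals are the products of chains.

**Theorem 4**

*If P is a forest, then (τ(P) − 1)/2 ≤ κ(P) ≤ 11τ(P) + 6.*

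*Proof*

The lower bound is Theorem 2. Let τ = τ(P) ≥ 1, and let the height of p be the largest size of a chain with greatest element p. The elements of height exactly 2^τ form an antichain. Since P is a forest, the chains below different ones are mutually incomparable. By (10), there are at most τ such elements.

The elements of height at least 2^τ are therefore covered by τ chains, on each of which x is already sorted. The other elements form fewer than 2^τ antichains, so by (9) there are fewer than 2^(2τ+1) of them. Lemma 3 sorts x on these at cost at most (10τ + 6)|x|. By (A), a further τ|x| sorts x on P. □

For instance, take the k-dimensional transportation problem with c indices in each dimension, where k, c ≥ 2. Here P consists of k disjoint chains of c − 1 elements. By (9) and (10), τ is at least log k − 1 and at least min(k, log c). Also κ ≥ 1/2, by Lemma 2 and (8) with h = 1 and N = 2. Theorem 1 and Lemma 3 supply the upper bounds, so that, with absolute constants,

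$$\kappa=\Theta\big(\min\{k,\ \log(kc)\}\big).$$

In particular, a loss proportional to k requires chains of length exponential in k, as in the example of Section 3.

## 7. Some questions

1. We have not closed the gap in Theorem 3. Is κ(P) = O(τ(P)) for every P?
2. The proof of Theorem 3 uses the fact that taking traces preserves meets, which can fail in a pseudolattice. Is there a configuration that plays the part of the binary tree there?
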